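# The Restricted Isometry of ReLU Networks along Paths: Norm Concentration without Weight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Restricted Isometry Property (NeuRIP) of Goeßmann and Kutyniok requires that a sample preserves the Gaussian $L^2$ norm of every shallow ReLU network in a given set. Their sample complexity grows with the ratio between the weights and the norm of a network. Without a bound on this ratio, neither finitely many points nor finitely many smooth curves suffice. We ask whether any one-dimensional sample does.

We show that rough paths do. If each of $m$ Gaussian samples in $\mathbb R^d$ follows an Ornstein–Uhlenbeck process for a time $\tau\le1$, then NeuRIP holds for all bias-free networks with $n$ neurons once $m\gtrsim nd^2/\sqrt\tau$. The lower inequality, which implies uniform generalization, holds once $m\gtrsim nd/\sqrt\tau$. Both bounds are stated up to logarithmic factors, and both are sharp for $4\le n\le d$. With bounded biases they remain polynomial in $n$. The proof rests on a dimension-free decomposition of arbitrary networks into normalized atoms.

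## I. Introduction

A model can be learned stably from data only if functions that are small on the data are also small in expectation. For shallow ReLU networks, Goeßmann and Kutyniok [GK20] formalized this requirement as NeuRIP. For fixed accuracy and confidence, they achieve it with about $n^5c_w^4d$ Gaussian samples, where $c_w$ bounds the weights relative to the norm of the network. The constant $c_w$ measures cancellation between neurons, and it is unbounded already for three neurons. It is therefore natural to ask how much richer a sample has to be in order to sketch *all* networks of a given width with the same quality.

For point samples the obstruction is known. Three neurons form an arbitrarily thin hat, which even adaptive queries cannot locate [CKM21]. Related constructions prevent uniformly accurate learning of deep networks [BGV23], and the set of networks of fixed size is not closed [PRV21]. Positive results accordingly assume bounded weights [GK20], compact sets of regular parameters [GT26], or a comparison of norms on the class (see the survey [DKT26], and [ZT22] for dependent data). Sampling along curves has been studied for linear spaces of bandlimited functions and polynomials [UV13, EG23]. In statistics, irregular paths are known to allow density estimation at the parametric rate [CL86]. The closest probabilistic input to our work is the joint continuity of Brownian local times on hyperplanes [Bas84, BK92]. To our knowledge, no restricted isometry for ReLU networks with unrestricted weights has been obtained from a sample supported on curves.

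We prove such an isometry and determine its sample complexity. Our clustering of neurons and restriction to random lines follow ideas of [CKM21, CDG+23], but we need estimates relative to the norm of the network. Our chaining argument adapts that of Rudelson and Vershynin [RV08] to a non-compact dictionary.

Section II fixes the setting. Section III states the upper and lower bounds on the sample complexity, and Section IV applies them to sublevel sets of the empirical risk. Section V presents the two main tools, and Section VI lists open questions. The appendices contain the remaining proofs.

## II. Notation and Assumptions

Let $\phi(t)=\max(t,0)$ and $\operatorname{sgn}0=0$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$, let $G\sim\mu$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. For an affine function $p(x)=\langle v,x\rangle+b$, we write $\|p\|=(\|v\|^2+b^2)^{1/2}=\|p\|_\mu$. The letters $C,c>0$ denote universal constants that may change between occurrences, and $\ell=\ln(3n)$.

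**Assumption 1.** A *preactivation* is a function $\theta(x)=\langle w,x\rangle+b$ with $\|w\|=1$ and $|b|\le3$. We consider the networks
$$\Phi_n=\Big\{\sum_{i=1}^n\alpha_i\,\phi(\theta_i):\ \alpha_i\in\mathbb R,\ \theta_i\text{ preactivations}\Big\}$$
and the subset $\Phi_n^0$ in which all biases vanish.

The set $\Phi_n$ contains the networks of [GK20] for all values of $c_w$ at once. Some restriction on the biases is necessary, since a neuron with a sufficiently negative bias vanishes on any bounded sample.

**Assumption 2.** For some $\tau\in(0,1]$, the samples $X_1,\dots,X_m:[0,\tau]\to\mathbb R^d$ are independent copies of the stationary Ornstein–Uhlenbeck process
$$dX=-X\,dt+\sqrt2\,dB,\qquad X(0)\sim\mu .$$

## III. Concentration of the Empirical Norm along Paths

We define the empirical norm by
$$\|f\|_{(j)}^2=\frac1\tau\int_0^\tau f(X_j(t))^2\,dt,\qquad \|f\|_m^2=\frac1m\sum_{j=1}^m\|f\|_{(j)}^2,$$
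and denote the associated scalar products by $\langle\cdot,\cdot\rangle_{(j)}$ and $\langle\cdot,\cdot\rangle_m$. Stationarity gives $\mathbb E\|f\|_m^2=\|f\|_\mu^2$. For a fixed network, the limit $\tau\to0$ is the empirical norm of [GK20].

**Definition 1** ([GK20]). For $s\in(0,1)$, the property $\mathrm{NeuRIP}_s(\Phi)$ holds if
$$(1-s)\|f\|_\mu^2\le\|f\|_m^2\le(1+s)\|f\|_\mu^2\qquad\text{for all }f\in\Phi. \tag{1}$$

We first explain why the paths have to be rough. For orthonormal $w,u$ and $h>0$, the *hat*
$$\phi(\langle w+hu,x\rangle)+\phi(\langle w-hu,x\rangle)-2\phi(\langle w,x\rangle)=\phi\big(h|\langle u,x\rangle|-|\langle w,x\rangle|\big) \tag{2}$$
is a nonzero element of $\Phi_3^0$ with squared norm at most $Ch^3$.

**Proposition 1.** *Let $d\ge3$, and replace $X_1,\dots,X_m$ by arbitrary continuously differentiable curves. Then $\mathrm{NeuRIP}_s(\Phi_3^0)$ fails for every $s\in(0,1)$. If the curves are constant, the lower inequality fails.*

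*Proof.* For constant curves, choose $w$ not orthogonal to any nonzero sample. For small $h$, the hat vanishes on all samples. Otherwise some $X_j(t_0)$ is nonzero. Take $u=X_j(t_0)/\|X_j(t_0)\|$ and $w$ orthogonal to $u$ and $X_j'(t_0)$. Since $\langle w,X_j(t)\rangle=o(|t-t_0|)$, the hat exceeds $h\|X_j(t_0)\|/2$ for a time $t_h$ with $t_h/h\to\infty$ as $h\to0$. Its squared empirical norm is therefore not $O(h^3)$. ∎

Our main result shows that diffusion paths avoid both obstructions.

**Theorem 1.** *Let $s,\delta\in(0,1)$ and $L=\ln\frac{3mnd}{\tau\delta}$. Let $(\Phi,\bar n)$ be either $(\Phi_n^0,n)$ or $(\Phi_n,n^{12})$. Under Assumption 2, each of the following holds with probability at least $1-\delta$.*

*(a) The lower inequality in (1) holds on $\Phi$, provided that*
$$m\ge CL^9\,\frac{\bar n\,d}{s^2\sqrt\tau}.$$

*(b) $\mathrm{NeuRIP}_s(\Phi)$ holds, provided that*
$$m\ge CL^9\,\frac{\bar n}{\sqrt\tau}\max\Big(\frac d{s^2},\frac{d^2}{s}\Big).$$

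For bias-free networks and $\tau=1$, part (a) asks for as many paths as there are parameters, up to logarithms. The next theorem, proved in Appendix F, shows that the two thresholds are really different and that their powers of $n$, $d$ and $\tau$ cannot be improved.

**Theorem 2.** *There are universal constants $d_0$ and $s_0>0$ such that the following holds for $d\ge d_0$, $4\le n\le d$ and $\tau\in(0,1]$.*

*(a) If $m\le c\,nd/\sqrt\tau$, then with probability at least $c$ the lower inequality in (1) fails on $\Phi_n^0$ for $s=s_0$.*

*(b) If $m\le c\,nd^2/\sqrt\tau$, then with probability at least $4/5$ the upper inequality in (1) fails on $\Phi_n^0$ for every $s\in(0,1)$.*

The independent paths can be replaced by a single long one.

**Corollary 1.** *Let $X$ be one stationary Ornstein–Uhlenbeck path on $[0,T]$, with $T\ge1$, and put $L=\ln(3Tnd/\delta)$. If $T\ge CL^{10}\bar n\max(d/s^2,d^2/s)$, then with probability at least $1-\delta$, (1) holds with $\frac1T\int_0^Tf(X(t))^2dt$ in place of $\|f\|_m^2$.*

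*Proof.* Let $k=\lceil C_1L\rceil$ for a large constant $C_1$, and let $m=\lceil T/k\rceil$. Cut $[0,T]$ into $km$ blocks of length $\tau=T/(km)\in[1/2,1]$, and group them by their index modulo $k$. The mutual information of $X(0)$ and $X(t)$ is $-\frac d2\ln(1-e^{-2t})$. By Pinsker's inequality and the Markov property, each group is within total variation $m\sqrt d\,e^{-(k-1)\tau}\le\delta/(2k)$ of $m$ independent paths. Apply Theorem 1 to each group with confidence parameter $\delta/(2k)$, and average. ∎

## IV. Uniform Generalization of Sublevel Sets without Weight Bounds

Let labels $y_j\in L^2[0,\tau]$ be recorded along the paths. The empirical risk and its sublevel sets are
$$\|f-y\|_m^2=\frac1{m\tau}\sum_{j=1}^m\int_0^\tau\big(f(X_j(t))-y_j(t)\big)^2dt,\qquad Q_{y,\xi}=\{f\in\Phi:\|f-y\|_m\le\xi\}.$$

**Theorem 3.** *Under the condition of Theorem 1(a), with a larger constant, the following holds with probability at least $1-\delta$. For all labels $y$, all $\xi\ge0$, all $f^*\in\Phi$ and all $f\in Q_{y,\xi}$,*
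$$\|f-f^*\|_\mu\le\frac{\xi+\|f^*-y\|_m}{\sqrt{1-s}}.$$

*Proof.* The difference $f-f^*$ has $2n$ neurons. Apply Theorem 1(a) with $2n$ in place of $n$, and then the triangle inequality. ∎

If $f^*$ generates the labels, every network with empirical risk $\xi$ thus has expected risk at most $\xi/\sqrt{1-s}$. The number of paths does not depend on $\xi$, on the teacher, or on the weights found in training. For point samples and $n\ge3$, multiples of (2) show that even $Q_{0,0}$ is unbounded in $L^2(\mu)$.

## V. Size Control through an Atomic Decomposition

Written as a sum of neurons, a network of norm one can have arbitrarily large coefficients. We therefore use a dictionary in which the cancellation has already taken place.

**Definition 2.** An *atom* is a function
$$a=h^{-1/2}\big(\operatorname{sgn}(\theta+hp)-\operatorname{sgn}\theta\big)\Big(\frac{\beta\theta}{h}+q\Big). \tag{3}$$
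Here $\theta$ is a preactivation, $h\in(0,1]$ is the *width*, $|\beta|\le1$, and $p,q$ are affine functions with $\|p\|\le7$, $\|q\|\le1$ and $\|\theta+hp\|\ge1$. The *atomic norm* $\|f\|_{\mathcal A}$ is the infimum of $\sum_i|\lambda_i|$ over all finite representations $f=\sum_i\lambda_ia_i$ by atoms.

An atom lives on the wedge between two hyperplanes and satisfies
$$|a|\le2h^{-1/2}(|p|+|q|)\,\mathbf 1\{|\theta|\le h|p|\}. \tag{4}$$
Lemma 3 below gives $\|a\|_\mu\le C$, so that $\|f\|_\mu\le C\|f\|_{\mathcal A}$. The following converse involves neither the weights nor the dimension.

**Theorem 4.** *We have*
$$\|f\|_{\mathcal A}\le Cn^6\ell\,\|f\|_\mu\quad(f\in\Phi_n),\qquad\quad \|f\|_{\mathcal A}\le C\sqrt n\,\ell^{5/4}\|f\|_\mu\quad(f\in\Phi_n^0).$$

Up to logarithms, the second bound is the one that $n$ orthonormal functions would satisfy.

*Proof sketch (complete proof in Appendices B and C).* We merge neurons along a minimal spanning forest. Each merge produces one atom, whose coefficient can be read off on a random line. This gives the first bound. For the second, we attach to $f$ an operator whose Hilbert–Schmidt norm is at most $C\|f\|_\mu$ and whose trace norm controls $\|f\|_{\mathcal A}$. The first decomposition shows that this operator has approximate rank $O(n\ell)$. ∎

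The second tool is concentration on balls of the atomic norm.

**Lemma 1.** *Let $R\ge1$, and let $\mathcal F$ be a countable set of functions with $\|f\|_\mu=1$ and $\|f\|_{\mathcal A}<R$. Put $L=\ln\frac{3mdR}{\tau\delta}$ and $\kappa=\frac{R^2dL^6}{m\sqrt\tau}$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$1-C(\sqrt\kappa+\kappa)\le\|f\|_m^2\le1+C(\sqrt\kappa+d\kappa).$$

*Proof sketch (complete proof in Appendix E).* Arbitrarily thin atoms prevent any finite covering in $L^2$. However, the empirical norm sees only Gram matrices of atoms. In Appendix D we cover these for $k$ atoms with entropy $O(kdL)$, independently of the widths. Maurey's empirical method and chaining then apply. ∎

*Proof of Theorem 1.* Both norms in (1) are continuous in the network parameters, so it suffices to treat countably many normalized networks. By Theorem 4, Lemma 1 applies to them with $R^2=C\bar n\ell^{5/2}$. Its logarithm is at most a constant times that of Theorem 1. Condition (a) gives $\kappa\le cs^2$, and condition (b) gives in addition $d\kappa\le cs$. ∎

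## VI. Conclusion and Outlook

Along diffusion paths, NeuRIP holds without any bound on the weights. For bias-free networks of width at most $d$ and fixed small $s$, we have determined the sample complexity of the lower and of the two-sided isometry up to logarithmic factors. The factor $\tau^{-1/2}$ describes how the property is lost as the paths shrink to points.

We do not expect the exponent $12$ for networks with biases to be optimal, and we have not proved optimality in $s$ or for $n>d$. For non-constant smooth curves, Proposition 1 excludes only the upper inequality. The number of random line segments needed for the lower one remains to be determined.

## Appendix A. Occupation Estimates

We need a version of the continuity of local times [Bas84, BK92] with explicit dependence on $d$. Let $\chi_r(y)=r^{-1}\phi(1-|y|/r)$.

**Lemma 2.** *Let $Y$ be a one-dimensional stationary Ornstein–Uhlenbeck process. For $k\ge1$, $y\in\mathbb R$ and $t\le\tau$,*
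$$\Big\|\int_0^\tau\mathbf 1\{|Y-y|\le r\}\Big\|_{L^k}\le Cr\sqrt{k\tau}\qquad(r>0), \tag{5}$$
$$\Big\|\int_0^t(\chi_r-\chi_{r/2})(Y-y)\Big\|_{L^k}\le Ck\sqrt r\qquad(0<r\le1). \tag{6}$$

*Proof.* For continuous, compactly supported $\psi$, let $\Psi'(z)=\int_{-\infty}^z\psi$. Itô's formula gives
$$\int_0^t\psi(Y)=\Psi(Y(t))-\Psi(Y(0))+\int_0^tY\Psi'(Y)-\sqrt2\int_0^t\Psi'(Y)\,dB .$$
We may assume $k\ge2$, and we bound the last term by the Burkholder–Davis–Gundy inequality, whose constant is $C\sqrt k$.

For (5), choose $\psi$ above the indicator with integral at most $4r$. Then $|\Psi'|\le4r$, and each term has norm at most $Cr\sqrt{k\tau}$.

For (6), $\psi$ has integral zero. Hence $|\Psi'|\le\mathbf 1_{[y-r,y+r]}$, and $\Psi$ varies by at most $2r$. By Cauchy–Schwarz and (5), both integrals on the right have norm at most $Ck^{3/4}\sqrt r$. ∎

**Lemma 3.** *Every atom satisfies $\big\|\,\|a\|_{(1)}\big\|_{L^k}\le Ck\tau^{-1/4}$ for $k\ge1$. In particular, $\|a\|_\mu\le C$.*

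*Proof.* The supremum along the path of an affine function of bounded norm is sub-Gaussian. For $h\ge1/14$, the claim thus follows from (4).

Let $h<1/14$. Subtract multiples of $\theta$ from $p$ and $q$ to obtain affine functions $p^\perp,q^\perp$ of bounded norm whose gradients are orthogonal to that of $\theta$. Then $Q=\sup_t(|p^\perp|+|q^\perp|)(X_1(t))$ is sub-Gaussian and independent of the process $\theta(X_1)$. Where $a\ne0$, we have $|\theta|\le2h|p^\perp|$. Therefore
$$\|a\|_{(1)}^2\le\frac{CQ^2}{h\tau}\int_0^\tau\mathbf 1\{|\theta(X_1)|\le2hQ\}.$$
By (5), applied conditionally on $Q$, the right side has $L^k$ norm at most $Ck^2/\sqrt\tau$. The last claim is the case $\tau=1$, $k=2$. ∎

**Definition 3.** A path $X:[0,\tau]\to\mathbb R^d$ is *$K$-regular* if the following two conditions hold.

1. For all $t,t'$, we have $\|X(t)\|\le K$ and $\|X(t)-X(t')\|\le K|t-t'|^{1/4}$.
2. For every interval $I\subset[0,\tau]$ and unit vector $w$, the image of Lebesgue measure on $I$ under $\langle w,X\rangle$ has a density $\Lambda_I^w\le K$, and
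$$|\Lambda_I^w(y)-\Lambda_I^{w'}(y')|\le K\big(\|w-w'\|+|y-y'|\big)^{1/9}.$$

**Lemma 4.** *The path $X_1$ is $K$-regular with probability at least $1-Cd/\sqrt K$.*

*Proof.* For $A\ge1$, let $E$ be the event that condition 1 holds with constant $A$. The supremum and the Hölder constant of each coordinate have bounded expectation, so $\mathbb P(E^c)\le Cd/A$.

For dyadic $r\le1$, put $S_r(w,y,t)=\int_0^t\chi_r(\langle w,X_1\rangle-y)$. On $E$, this function is $CAr^{-2}$-Lipschitz and vanishes for $|y|>A+1$. Its remaining domain has a net of mesh $r^3/A$ with at most $(CA/r^3)^{d+3}$ points. Applying (6) on this net with $k=24(d+3)$ gives
$$\mathbb E\big[\mathbf 1_E\sup|S_r-S_{r/2}|\big]\le CdA\,r^{3/8}.$$
With probability at least $1-Cd/A$, we thus have both $E$ and $\sum_rr^{-1/4}\sup|S_r-S_{r/2}|\le A^2$.

In this case $S_r$ converges uniformly, with error at most $A^2r^{1/4}$, and its limit is the density $\Lambda^w_{[0,t]}(y)\le1+A^2$. For two arguments at distance $\varepsilon\le1$, choosing $r$ of order $\varepsilon^{4/9}$ bounds the increment by $CA^2\varepsilon^{1/9}$. General intervals follow by subtraction. Take $K=CA^2$. ∎

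## Appendix B. Merging Neurons into Atoms

Since $\phi(t)=(t+|t|)/2$, every $f\in\Phi_n$ has the form
$$f=q_0+\sum_i\alpha_i|\theta_i|$$
with an affine $q_0$, at most $n$ terms, and $\theta_i\ne\pm\theta_j$ for $i\ne j$. We may replace any $\theta_i$ by $-\theta_i$. Let $w_i$ be the gradient of $\theta_i$, and put $\varepsilon_0=1/(n\sqrt\ell)$.

**Lemma 5.** *Let $0<\varepsilon\le\varepsilon_0$ and $H=n\varepsilon$. Let $I$ be a set of indices, and let $\theta$ be one of the $\theta_i$ with $i\in I$. Suppose that $\|\theta_i-\theta\|\le H$ and $\|\theta_i\pm\theta_j\|\ge\varepsilon$ for all $i\in I$, $j\notin I$. Then $\sum_{i\in I}\alpha_i\theta_i=\beta\theta+q$, where*
$$|\beta|\le Cn^5H^{-3/2}\|f\|_\mu,\qquad\|q\|\le Cn^5\sqrt\ell\,H^{-1/2}\|f\|_\mu .$$

*Proof.* Write $\theta=\langle w,\cdot\rangle+b$, and choose $\beta$ such that the gradient of $q$ is orthogonal to $w$. Decompose $G=z+yw$ with $\theta(z)=0$. Then $y\sim N(b,1)$ is independent of $z$. If an affine $p$ has gradient orthogonal to $w$, then $p(z)$ is Gaussian with second moment $\|p\|^2$, so
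$$\mathbb P\big(|p(z)|<t\|p\|\big)\le Ct. \tag{7}$$

For $i\in I$, we have $\langle w_i,w\rangle\ge1/2$. On the line $z+\mathbb Rw$, the function $\theta_i$ vanishes at $y_i=-\theta_i(z)/\langle w_i,w\rangle$, which is Gaussian with second moment at most $CH^2$. For $j\notin I$,
$$\theta_j(z+y_iw)=(\theta_j-\lambda\theta_i)(z),\qquad\lambda=\langle w_j,w\rangle/\langle w_i,w\rangle .$$
The gradient of $\theta_j-\lambda\theta_i$ is orthogonal to $w$. Since $\big||\lambda|-1\big|\le\|\theta_j-\lambda\theta_i\|$ and $\|\theta_i\|\le4$, the separation hypothesis gives $\|\theta_j-\lambda\theta_i\|\ge\varepsilon/5$.

Put $r=c\varepsilon/n^2$, $U=\bigcup_{i\in I}[y_i-r,y_i+r]$ and $F(y)=f(z+yw)$. With positive probability, $z$ has all of the following properties.

- $U\subset[-CH\sqrt\ell,CH\sqrt\ell]$, by a Gaussian tail bound.
- No $\theta_j$ with $j\notin I$ vanishes on $z+Uw$, by (7) and a union bound over the pairs $(i,j)$.
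- $|q(z)|\ge c\|q\|$, by (7).
- $\|F\|_{L^2(U)}\le C\|f\|_\mu$, by Markov's inequality. Here we use $H\sqrt\ell\le1$ and the lower bound for the density of $y$ on bounded intervals.

Fix such a $z$. On the first and last subinterval of length $r$ of each component of $U$, the function $F$ is affine. These two affine functions differ by $2\sum\alpha_i\theta_i(z+yw)$, summed over those $i\in I$ for which $y_i$ lies in the component. Summing over all components gives $2(\beta y+q(z))$.

An affine function with $L^2$ norm $\eta$ on such a subinterval has slope at most $Cr^{-3/2}\eta$, and its value at $0$ is at most $CH\sqrt\ell\,r^{-3/2}\eta$ in modulus. There are at most $2n$ subintervals, and their interiors are disjoint. Cauchy–Schwarz yields
$$|\beta|+\frac{|q(z)|}{H\sqrt\ell}\le C\sqrt n\,r^{-3/2}\|f\|_\mu= Cn^5H^{-3/2}\|f\|_\mu .\qquad∎$$

**Lemma 6.** *Let $Z=Cn^5\ell\|f\|_\mu$. There are at most $n$ quadruples $(\theta_e,\theta_e',P_e,H_e)$ with $\theta_e,\theta_e'\in\{\pm\theta_i\}$ and $H_e\in(0,1]$ such that*
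$$\|\theta_e-\theta_e'\|\le7H_e,\qquad P_e=\beta_e\theta_e+q_e,\qquad|\beta_e|\le ZH_e^{-3/2},\qquad\|q_e\|\le ZH_e^{-1/2}.$$
*Each $P_e$ lies in the span of the $\theta_i$. For every vector-valued map $T(\theta)[P]$ that is odd in $\theta$ and linear in $P$,*
$$\sum_i\alpha_iT(\theta_i)[\theta_i]=\sum_e\big(T(\theta_e)-T(\theta_e')\big)[P_e]. \tag{8}$$

*Proof.* Use the distance $\min_\pm\|\theta_i\pm\theta_j\|$, and let the distance of two clusters be that of their closest pair. Start from singletons, and merge the two closest clusters as long as their distance is below $\varepsilon_0$. The merging distances are nondecreasing. The pairs realizing them form a forest, so we can choose the signs of the $\theta_i$ such that each of these distances equals $\|\theta_i-\theta_j\|$. This does not change the left side of (8).

Each cluster $I$ carries a representative $\theta_I$ and the sum $P_I=\sum_{i\in I}\alpha_i\theta_i$. When $I$ and $I'$ merge at distance $\varepsilon$, keep the representative of $I'$ and record $(\theta_I,\theta_{I'},P_I,n\varepsilon)$. For each final cluster, record $(\theta_I,-\theta_I,P_I/2,1)$. Tracking $\sum_IT(\theta_I)[P_I]$ through the merges gives (8). The bounds follow from Lemma 5, applied with the merging distance $\varepsilon$, or with $\varepsilon_0$ for the final clusters. ∎

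*Proof of the first bound in Theorem 4.* Take $T(\theta)[P]=\operatorname{sgn}(\theta)P$ in (8). Each term on the right is $Z$ times an atom of width $H_e$, so $\|f-q_0\|_{\mathcal A}\le nZ$. Lemma 3 then gives $\|q_0\|\le CnZ$. Finally, write $q_0=(1-\operatorname{sgn}\theta)q_0+\operatorname{sgn}(\theta)q_0$ for any preactivation $\theta$. Both terms are multiples of atoms with $h=1$ and $\theta+p\in\{1,-\theta\}$, so that
$$\|q_0\|_{\mathcal A}\le2\|q_0\|. \tag{9}$$
∎

## Appendix C. The Case of Vanishing Biases

We prove the second bound in Theorem 4. The linear part of $f$ is orthogonal to its even part. By (9), we may thus assume
$$f(x)=\int|\langle w,x\rangle|\,d\nu(w),\qquad\nu=\tfrac12\sum_i\alpha_i(\delta_{w_i}+\delta_{-w_i}).$$
Let $W=\{\pm w_i\}$. We identify linear functions with vectors and write $w_e,w_e'$ for the $\theta_e,\theta_e'$ of Lemma 6. Let $\gamma_h$ be the density of $N(0,h^2I_d)$.

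**Step 1: Each merge acts on few scales.** Let $0<h\le2$. Let $F$ be a smooth map from $\mathbb R^d$ to a Banach space, such that $\|D^jF\|\le h^{-j}$ for $j=0,1,2$ at all points within distance $h$ of $W$. The map
$$\Psi(z)=\tfrac12\|z\|\big(F(z/\|z\|)+F(-z/\|z\|)\big)$$
is even and positively homogeneous. Hence $D\Psi(z)[z]=\Psi(z)$ and $D^2\Psi(z)[z,\cdot]=0$. Applying (8) to $D\Psi$ gives
$$\int F\,d\nu=\sum_eT_e(F),\qquad T_e(F)=\big(D\Psi(w_e)-D\Psi(w_e')\big)[P_e].$$
We claim that
$$h^{3/2}\|T_e(F)\|\le CZ\min(h/H_e,\,H_e/h)^{1/2}. \tag{10}$$

For $z$ on the segment from $w_e$ to $w_e'$, we have $\|P_e-\beta_ez\|\le8ZH_e^{-1/2}$. If $h\le14H_e$, we bound the two endpoint terms separately by $CZ(H_e^{-3/2}+h^{-1}H_e^{-1/2})$. If $h>14H_e$, then $\|z\|\ge1/2$ and $z/\|z\|$ is within distance $h$ of $w_e$. Thus $\|D^2\Psi(z)\|\le Ch^{-2}$, and integration along the segment gives $\|T_e(F)\|\le CZh^{-2}H_e^{1/2}$. Both bounds imply (10).

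**Step 2: A Hilbert–Schmidt bound.** On $L^2(\mathbb R^d,dy)$, let $\Pi_h(z)$ be the orthogonal projection onto the unit vector $\sqrt{\gamma_h(\cdot-z)}$. Put $\rho_h=\int\Pi_h\,d\nu$. With $\lambda=1/(2h^2)$,
$$\|\rho_h\|_{\rm HS}^2=\iint e^{-\|w-w'\|^2/(4h^2)}\,d\nu\,d\nu=\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k}{k!}\,\omega_k,\qquad\omega_k=\Big\|\int w^{\otimes k}d\nu\Big\|^2 .$$
The $\omega_k$ vanish for odd $k$. The squared normalized Hermite coefficients of $|t|$ are $2/\pi$ for $k=0$ and $\frac2\pi((k-3)!!)^2/k!$ for even $k\ge2$. Consequently $\|f\|_\mu^2\ge c\sum_k(1+k)^{-5/2}\omega_k$.

For $k\ge2$, we have $\int_0^2h^2e^{-\lambda}\lambda^k/k!\,dh\le C\,\Gamma(k-\frac32)/k!\le Ck^{-5/2}$. It follows that $\int_0^2h^3\|\rho_h\|_{\rm HS}^2\,\frac{dh}h\le C\|f\|_\mu^2$. Hence there is $h_*\in[1,2]$ such that
$$\sum_hh^3\|\rho_h\|_{\rm HS}^2\le C\|f\|_\mu^2, \tag{11}$$
where from now on $h$ runs through $h_*,h_*/2,h_*/4,\dots$

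**Step 3: A trace norm bound.** We compare the trace norm and the Hilbert–Schmidt norm through the rank. A related inequality for squared kernels appears in [Vyb20].

For $j\le2$, the derivatives of $z\mapsto\sqrt{\gamma_h(\cdot-z)}\in L^2$ of order $j$ in unit directions have norm at most $Ch^{-j}$. So Step 1 applies to $c\Pi_h$ in the trace norm. Moreover, $T_e(\Pi_h)$ has rank at most $8$. Indeed, its range is spanned by the vectors $\sqrt{\gamma_h(\cdot-z)}$ at $z=\pm w_e,\pm w_e'$ and one directional derivative at each of these points.

Consider the operator
$$\mathcal R=\bigoplus_hh^{3/2}\rho_h=\bigoplus_h\sum_eh^{3/2}T_e(\Pi_h).$$
The terms with $|\log_2(h/H_e)|\le C\ell$ form an operator of rank at most $Cn\ell$. By (10), the other terms have total trace norm at most $\|f\|_\mu$. Together with (11), this gives $\|\mathcal R\|_{\rm tr}\le C\sqrt{n\ell}\,\|f\|_\mu$.

If $M_g$ denotes multiplication by a bounded function $g$, then $\operatorname{tr}(M_g\rho_h)=\int g*\gamma_h\,d\nu$. We conclude that
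$$\sum_h\Big|\int g_h*\gamma_h\,d\nu\Big|\le C\sqrt{n\ell}\,\|f\|_\mu\qquad\text{whenever }\|g_h\|_\infty\le h^{3/2}\text{ for all }h. \tag{12}$$

**Step 4: Duality.** The functions $\operatorname{sgn}\langle w,\cdot\rangle\,\langle v,\cdot\rangle$ with $w\in W$ and $v\in\mathbb R^d$ are multiples of atoms. They span a finite-dimensional space containing $f$. By Hahn–Banach, it suffices to bound $\Xi(f)$ for linear functionals $\Xi$ on this space with $|\Xi(a)|\le1$ for all atoms in it.

Define $\xi_w\in\mathbb R^d$ by $\langle\xi_w,v\rangle=\Xi(\operatorname{sgn}\langle w,\cdot\rangle\,\langle v,\cdot\rangle)$. Testing on atoms of width $\|w-w'\|/2$ gives
$$\|\xi_w-\xi_{w'}\|\le\|w-w'\|^{1/2},\qquad|\langle\xi_w-\xi_{w'},w\rangle|\le\|w-w'\|^{3/2}. \tag{13}$$
Since $\xi_{-w}=-\xi_w$, also $\|\xi_w\|\le1$.

Let $\|z\|_W$ be the maximum of $|\langle z,v\rangle|$ over the normalizations $v$ of all nonzero differences $w-w'$ and $\xi_w-\xi_{w'}$. There are at most $8n^2$ of them, so
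$$\mathbb P(\|G\|_W>t)\le16n^2e^{-t^2/2}. \tag{14}$$
Let $\pi(y)$ be a point of $W$ nearest to $y$, with ties broken in a fixed order, and put $\Theta(y)=\langle\xi_{\pi(y)},y\rangle$. For $w\in W$ and $w'=\pi(w+z)$, we have $\|w'-w\|^2\le2\langle z,w'-w\rangle$. Thus $\|w'-w\|\le2\|z\|_W$, and (13) gives
$$|\Theta(w+z)-\langle\xi_w,w+z\rangle|\le C\|z\|_W^{3/2}. \tag{15}$$

Put $\Delta_{h_*}=\Theta$, and $\Delta_h=\Theta-\Theta*\gamma_{\sqrt3h}$ for $h<h_*$. By (15), $\Theta*\gamma_h(w)\to\langle\xi_w,w\rangle$ as $h\to0$. Telescoping yields
$$\Xi(f)=\int\langle\xi_w,w\rangle\,d\nu=\sum_h\int\Delta_h*\gamma_h\,d\nu .$$
Convolution with a Gaussian preserves linear functions. Hence (14) and (15) imply
$$|\Delta_h(w+z)|\le C\big(\|z\|_W^{3/2}+h^{3/2}\ell^{3/4}\big).$$
This also holds for $h=h_*$, since $|\langle\xi_w,w+z\rangle|\le1+\|z\|_W$.

Clip $\Delta_h$ at $\pm C_1h^{3/2}\ell^{3/4}$, and call the remainder $r_h$. By (12), the clipped parts contribute at most $C\sqrt n\,\ell^{5/4}\|f\|_\mu$. If the constant $C_1$ is large, (14) gives $(\mathbb E\,r_h(z+hG)^2)^{1/2}\le n^{-7}h^{3/2}$ for all $z$ within distance $h$ of $W$. Differentiating the Gaussian kernel and using Cauchy–Schwarz, we obtain $\|D^j(r_h*\gamma_h)(z)\|\le Cn^{-7}h^{3/2-j}$ for $j\le2$ at these points. By (10), the remainders contribute at most $Cn^{-7}\cdot nZ\le C\|f\|_\mu$. This completes the proof of Theorem 4. ∎

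## Appendix D. Discretization of the Gram Matrices of Atoms

Let $K\ge\max(d,2)$. For a $K$-regular path $X$, we denote by $\mathsf m$ its occupation measure, that is, the image of Lebesgue measure on $[0,\tau]$ under $X$.

**Lemma 7.** *Let $r>0$, let $p$ be affine with $\|p\|\ge1$, and let $\theta,\tilde\theta$ be preactivations with $D=\min_\pm\|\theta\pm\tilde\theta\|>0$. Then*
$$\mathsf m\{|p|\le r\}\le CK^2r,\qquad\mathsf m\{|\theta|\le r,\ |\tilde\theta|\le r\}\le CK^2r\,(r/D)^{1/9}.$$

*Proof.* If the gradient of $p$ has norm at least $1/(4K)$, the first bound follows from the bound on the density. Otherwise $|p|\ge1/2$ on the path, and the bound is trivial.

For the second bound we may now assume $r<D/4$. Let $w,\tilde w$ be the gradients and $D_0=\min_\pm\|w\pm\tilde w\|$. If $D_0\le D/(4K)$, then $|\theta\pm\tilde\theta|\ge D/2$ on the path for the minimizing sign, and the measure is zero.

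Let $D_0>D/(4K)$. Fourier inversion in polar coordinates gives
$$e^{-(\theta^2+\tilde\theta^2)/(2r^2)}=\frac1{2\pi}\int_0^{2\pi}\psi\Big(\frac{\theta\cos\omega+\tilde\theta\sin\omega}r\Big)d\omega,\qquad\psi(t)=\int_0^\infty ue^{-u^2/2}\cos(ut)\,du .$$
Here $\int\psi=0$, and two integrations by parts give $|\psi(t)|\le C/(1+t^2)$. Let $\lambda(\omega)=\|w\cos\omega+\tilde w\sin\omega\|$. By the Hölder continuity of the densities, the $\mathsf m$-integral of the integrand at angle $\omega$ is at most $CK(r/\lambda(\omega))^{10/9}$ in modulus. Since $\lambda(\omega)^2\ge\frac12\max(D_0^2,\cos^22\omega)$, we have $\int\lambda^{-10/9}d\omega\le CD_0^{-1/9}$. The claim follows. ∎

**Lemma 8.** *For each $k\ge1$ there is a deterministic set $\mathcal N_k$ of $k$-tuples of atoms, with $\ln|\mathcal N_k|\le Ckd\ln(kK)$, that has the following property. For all atoms $a_1,\dots,a_k$ there is $(a_1',\dots,a_k')\in\mathcal N_k$ such that*
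$$\Big|\int(a_ia_l-a_i'a_l')\,d\mathsf m\Big|\le\frac1K\qquad\text{for all }i,l\text{ and all }K\text{-regular paths}.$$

*Proof.* We choose numbers $\varepsilon$, $1/J$, $h_0$, $\eta$ in this order, with $J$ and $1/\eta$ integers. Each is of order $K^{-C}$, with a universal exponent that is large compared with the preceding ones.

A tuple is described by the $k(3d+5)$ coordinates of its parameters $(h_i,\theta_i,p_i,q_i,\beta_i)$. Call two parameter tuples equivalent if, for every $g\in\eta\mathbb Z\cap[-1/\eta,1/\eta]$, they give the same sign to

- each coordinate minus $g$,
- each $h_l-gh_i$,
- each coordinate of $\theta_l\pm\theta_i$ minus $gh_i$.

The last two items record the relative size and position of two atoms at their own scale. All these expressions are affine in the parameters, and there are at most $Ck^2d/\eta^2$ of them. Counting the faces of a hyperplane arrangement bounds the number of classes by $(Ck^2d/\eta^2)^{k(3d+5)}$. Let $\mathcal N_k$ contain one tuple from each class.

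Take two atoms $a,\tilde a$ of a tuple, possibly equal, with widths $h\le\tilde h$. Let $a',\tilde a'$ be their counterparts in an equivalent tuple. Put $D=\min_\pm\|\theta\pm\tilde\theta\|$. By (4), along the path we have $|a|\le CKh^{-1/2}\mathbf 1\{|\theta|\le CKh\}$.

**Case 1: $\tilde h\ge h/\varepsilon$.** Lemma 7 gives $\int|a\tilde a|\,d\mathsf m\le K^C\sqrt\varepsilon$.

**Case 2: $\tilde h<h/\varepsilon$ and $D\ge h\varepsilon^{-20}$.** Lemma 7 with $r=CKh/\varepsilon$ gives $\int|a\tilde a|\,d\mathsf m\le K^C\varepsilon^{-1}\varepsilon^{19/9}\le K^C\varepsilon$.

In both cases, the primed pair satisfies the same hypotheses up to a factor $2$. We choose $\varepsilon$ such that all these integrals are at most $1/(2K)$.

**Case 3: $h\ge h_0$.** Corresponding coordinates differ by at most $\eta$. By Lemma 7, the signs in (3) agree with their counterparts outside a set of measure $K^C\eta$. The other factors are bounded by $(K/h_0)^C$ and change by at most $(K/h_0)^C\eta$. The two integrals thus differ by at most $(K/h_0)^C\eta\le1/K$.

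**Case 4: $h<h_0$, $\tilde h<h/\varepsilon$ and $D<h\varepsilon^{-20}$.** Negating $(\tilde\theta,\tilde p,\tilde q)$ does not change an atom. Doing so in both $\tilde a$ and $\tilde a'$ if necessary, we can write $\tilde\theta=\theta+h\zeta$ and $\tilde h=\sigma h$ with $\|\zeta\|\le\varepsilon^{-20}$ and $1\le\sigma\le1/\varepsilon$. Then $a(x)\tilde a(x)=h^{-1}F(\theta(x)/h,x)$, where
$$F(y,\cdot)=\sigma^{-1/2}\big[\operatorname{sgn}(y+p)-\operatorname{sgn}y\big]\big[\operatorname{sgn}(y+\zeta+\sigma\tilde p)-\operatorname{sgn}(y+\zeta)\big](\beta y+q)\Big(\tilde\beta\,\frac{y+\zeta}\sigma+\tilde q\Big).$$
The parameters of $F$ do not include $h$. They differ by at most $\eta$ per coordinate from those of the corresponding function $F'$ of the primed pair.

Let $A=(K/\varepsilon)^C$. For $x$ on the path, $F$ and $F'$ are bounded by $A$ and vanish for $|y|>A$. Split $[0,\tau]$ into $J$ equal intervals $I$, and pick a point $x_I\in X(I)$ for each. Put
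$$\omega_I(y)=\sup_{x\in X(I)}\max\big(|F(y,x)-F(y,x_I)|,\ |F'(y,x)-F(y,x_I)|\big).$$
The set $X(I)$ has diameter at most $KJ^{-1/4}$. So corresponding signs agree unless $y$ lies in one of four intervals of length $(K/\varepsilon)^CJ^{-1/4}$, and the other factors are $(K/\varepsilon)^C$-Lipschitz. After enlarging $A$, we obtain $\int\omega_I\le AJ^{-1/4}$.

Let $\lambda_I$ be the occupation density of $\theta(X)$ on $I$ at the level $0$. Then $\sum_I\lambda_I\le K$. At all levels in $[-2Ah_0,2Ah_0]$, the occupation densities of both $\theta(X)$ and $\theta'(X)$ on $I$ are within $\varepsilon_1=CK(Ah_0)^{1/9}$ of $\lambda_I$. Therefore both $\int_I(a\tilde a)(X)$ and $\int_I(a'\tilde a')(X)$ are within
$$AJ^{-1/4}(\lambda_I+\varepsilon_1)+2A^2\varepsilon_1$$
of $\lambda_I\int F(y,x_I)\,dy$. Summing over $I$ bounds the difference of the two integrals by $2AKJ^{-1/4}+CJA^2\varepsilon_1$. This is at most $1/K$ by the choice of $J$ and then $h_0$. ∎

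## Appendix E. Concentration on Balls of the Atomic Norm

We prove Lemma 1. For a large constant $C_0$, put $B=C_0L\tau^{-1/4}$ and $M=RB$. Let $K=e^{CL}$ be so large that $K\ge36d^2m^2/\tau$ and that, by Lemma 4, all paths are $K$-regular with probability at least $1-\delta/(4m)$.

**Step 1: Large values of atoms.** Fix an atom $a$, and let $Y_j=\tau^{1/4}\phi(\|a\|_{(j)}-B/2)$. By Lemma 3, $\mathbb Ee^{cY_j}\le1+1/m$ once $C_0$ is large. Hence $\mathbb P(\sum_jY_j>t)\le e^{1-ct}$. Take a union bound over $\mathcal N_1$ with $t=CdL$. On regular paths, replacing an atom by its representative changes $\|a\|_{(j)}$ by at most $1$. We obtain an event $\mathcal E$ of probability at least $1-\delta/(2m)$ on which all paths are regular and
$$\sum_{j=1}^m\phi\big(\|a\|_{(j)}-B\big)\le dB\qquad\text{for every atom }a. \tag{16}$$

**Step 2: Truncation.** The set of atoms is symmetric and contains $0$. So we can fix for each $f\in\mathcal F$ a representation $f=\sum_i\lambda_ia_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=R$. In the Hilbert space $L^2([0,\tau],dt/\tau)$, let $\bar a^j$ be the radial projection of $a\circ X_j$ onto the ball of radius $B$. Put
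$$z_j(f)=\Big\|\sum_i\lambda_i\bar a_i^j\Big\|\le M,\qquad u_j(f)=\min(\|f\|_{(j)},M).$$
On $\mathcal E$, (16) gives $\sum_j\big|\|f\|_{(j)}-z_j\big|\le dM$. Both $|u_j-z_j|$ and $\|f\|_{(j)}-u_j$ are at most $\big|\|f\|_{(j)}-z_j\big|$. Therefore
$$\sum_j|u_j^2-z_j^2|\le2dM^2,\qquad0\le\sum_j\big(\|f\|_{(j)}^2-u_j^2\big)\le3d^2M^2. \tag{17}$$
By Lemma 3, $\|f\|_{(1)}$ is sub-exponential at the scale $CR\tau^{-1/4}$. Hence
$$0\le1-\mathbb Eu_1(f)^2\le CM^2/m. \tag{18}$$

**Step 3: Covering.** We claim that on $\mathcal E$, for $M/m\le\varepsilon\le M$, the covering numbers of $\mathcal Z=\{z(f):f\in\mathcal F\}\subset\mathbb R^m$ satisfy
$$\ln\mathcal N(\mathcal Z,\|\cdot\|_\infty,\varepsilon)\le CM^2dL^2/\varepsilon^2. \tag{19}$$

Draw $k=\lceil CM^2L/\varepsilon^2\rceil$ atoms independently with probabilities $\lambda_i/R$. Apply Hoeffding's inequality in Hilbert space and a union bound over $j$. For some outcome $a_{i_1},\dots,a_{i_k}$, the vector $\frac Rk\sum_l\bar a_{i_l}^j$ is then within $\varepsilon/2$ of $\sum_i\lambda_i\bar a_i^j$ for every $j$.

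Replace this tuple by its representative in $\mathcal N_k$. The entries $\Gamma_{il}$ of its Gram matrix on any one path change by at most $1/(K\tau)$, and by (16) they are bounded by $(d+1)^2B^2$. The projected atoms have Gram entries $\Gamma_{il}\,g(\Gamma_{ii})\,g(\Gamma_{ll})$, where $g(x)=\min(1,B/\sqrt x)$ is $1$-Lipschitz. These change by at most $9d^2B^2/(K\tau)$. The norm of the vector above thus changes by at most $3dM/\sqrt{K\tau}\le\varepsilon/2$. Since $\ln|\mathcal N_k|\le CkdL$, this proves (19).

**Step 4: Chaining.** Define
$$U=\sup_{f\in\mathcal F}\Big|\frac1m\sum_ju_j(f)^2-\mathbb Eu_1(f)^2\Big|,\qquad\varrho=\sup_{z\in\mathcal Z}\|z\|.$$
Let $\epsilon_j$ be independent random signs. For fixed paths in $\mathcal E$, the process $\sum_j\epsilon_jz_j^2$ on $\mathcal Z$ is sub-Gaussian with respect to the metric $2\varrho\|z-z'\|_\infty$. We chain over the dyadic scales between $M$ and $M/m$. By (19), each of these at most $CL$ scales contributes at most $C\varrho M\sqrt d\,L$. The remainder is deterministically at most $CM^2$.

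By (17), $\varrho^2\le m(1+U)+2dM^2$, and replacing $z_j$ by $u_j$ costs at most $2dM^2$. Outside $\mathcal E$ we use the trivial bound $|\sum_j\epsilon_ju_j^2|\le mM^2$. Symmetrization now gives
$$m\,\mathbb EU\le CdM^2+CM\sqrt d\,L^2\big(m(1+\mathbb EU)+2dM^2\big)^{1/2}.$$
Since $M^2dL^4/m=C_0^2\kappa$, it follows that $\mathbb EU\le C(\sqrt\kappa+\kappa)$.

The variables $u_j(f)^2$ are independent in $j$, are bounded by $M^2$, and have variance at most $M^2$. For such classes, Talagrand's inequality in the form of [Bou02] gives
$$U\le2\,\mathbb EU+C\sqrt{M^2t/m}+CM^2t/m$$
with probability at least $1-e^{-t}$. Take $t=\ln(2/\delta)$, intersect with $\mathcal E$, and use (17) and (18). ∎

## Appendix F. Lower Bounds on the Sample Complexity

*Proof of Theorem 2(a).* Put $h=\sqrt\tau$ and $N=mh$, and let $N_0$ be a large constant.

Suppose first that $N<N_0$. A coordinate of a path has the law of $e^{-t}B(e^{2t})$. By the arcsine law, it has no zero on $[0,\tau]$ with probability $\frac2\pi\arcsin(e^{-\tau})\ge e^{-Ch}$. With probability at least $e^{-CN_0}$, no path meets the hyperplane $\{x_1=0\}$. A sufficiently thin hat (2) then vanishes on all paths.

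Now let $N\ge N_0$ and $k=\lfloor n/4\rfloor$. For $2\le i\le k+1<r\le d$, consider the functions
$$c_h\,h^{-1/2}\big(\operatorname{sgn}(x_1+hx_i)-\operatorname{sgn}(x_1-hx_i)\big)\,x_r ,$$
where $c_h\in[c,C]$ normalizes them in $L^2(\mu)$. Each depends only on $x_1,x_i,x_r$ and is odd in $x_i$ and in $x_r$, so they are orthonormal. There are at least $nd/14$ of them. Since $N\le c\,nd$, we can select distinct ones $g_0,\dots,g_D$ with $D=\lceil N\rceil$.

Let $\gamma_{pq}=\langle g_p,g_q\rangle_{(1)}$ and $\Gamma_{pq}=\langle g_p,g_q\rangle_m$. Then $\mathbb E\gamma_{pq}=\delta_{pq}$, and Jensen's inequality gives $\mathbb E|\gamma_{pq}|^l\le Ch^{1-l}$ for $l=2,3,4$. With probability at least $ch$, the first coordinate of a path stays in $(-h,h)$, while the at most four other coordinates occurring in $g_0$ and $g_p$ stay above $1$. In that case $\gamma_{0p}\ge c/h$. Hence $\mathbb E\gamma_{0p}^2\ge c/h$.

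Define
$$g=\sum_{p=1}^D\Gamma_{0p}\,g_p,\qquad V=\langle g_0,g\rangle_m=\sum_{p=1}^D\Gamma_{0p}^2 .$$
The moment bounds give
$$c\le\mathbb EV\le C,\qquad\mathbb EV^2\le CD^2(N^{-2}+N^{-3})\le C,\qquad\mathbb E(\Gamma_{00}-1)^2\le C/N.$$
Next, expand $\|g\|_m^2=\sum_{p,q\ge1}\Gamma_{0p}\Gamma_{pq}\Gamma_{q0}$ over triples of paths. A term has mean zero unless the first and third path coincide. Distinguishing whether the second path coincides with them as well, we find
$$\mathbb E\|g\|_m^2\le\mathbb EV+CD^2/(mh)^2\le C.$$

By the inequalities of Paley–Zygmund, Markov and Chebyshev, with probability at least $c$ we simultaneously have $V\ge c$, $\|g\|_m^2\le C$ and $\Gamma_{00}\le1+CN^{-1/2}$. Let $f=g_0-Vg/\|g\|_m^2$. Then $\|f\|_\mu\ge1$, while for large $N_0$ and small $s_0$,
$$\|f\|_m^2=\Gamma_{00}-V^2/\|g\|_m^2\le1-2s_0 .$$

It remains to replace $f$ by a network. It is a sum of $2k$ functions $\mathbf 1\{\langle w,x\rangle>0\}\langle v,x\rangle$ outside finitely many fixed hyperplanes, on which the paths almost surely spend no time. Each of these is the dominated limit of $(\phi(\langle w+\varepsilon v,x\rangle)-\phi(\langle w,x\rangle))/\varepsilon$ as $\varepsilon\to0$. So $f$ is a limit of networks in $\Phi_{4k}^0\subset\Phi_n^0$ in both norms, and one of them violates the lower inequality. ∎

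*Proof of Theorem 2(b).* We use only the path $X=X_1$. Let $u=X(0)/\|X(0)\|$ and $J=\lfloor d/2\rfloor$. Let $E$ be the orthogonal complement of the vectors $X(l\tau/J)$, $0\le l<J$, and let $P_E$ be the projection onto it. Then $\dim E\ge d/2$. Comparing $X(t)$ with the preceding one of these vectors gives $\mathbb E\|P_EX(t)\|\le\sqrt{2d\tau/J}\le C\sqrt\tau$.

The time average of $\langle u,X\rangle$ is at least $\|X(0)\|/e$ plus a centered Gaussian variable of variance at most $1$. For $d\ge d_0$, with probability at least $4/5$ we therefore have
$$\frac1\tau\int_0^\tau\|P_EX\|\le C\sqrt\tau,\qquad\frac1\tau\int_0^\tau\langle u,X\rangle\ge c\sqrt d .$$

Let $k=\lfloor n/3\rfloor$. By averaging over rotations of $E$, there are orthonormal $w_1,\dots,w_k\in E$ with
$$\sum_i\frac1\tau\int_0^\tau|\langle w_i,X\rangle|\le Ck\sqrt{\tau/d}.$$
Let $h=C_1\sqrt\tau/d$ for a large constant $C_1$, and let $f\in\Phi_n^0$ be the sum of the $k$ hats (2) with parameters $w_i,u,h$. Since $\phi(t)\ge t$, the time average of $f(X)$ is at least $ckh\sqrt d$. Hence $\|f\|_m^2\ge ck^2h^2d/m$.

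Under $\mu$, conditionally on $\langle u,x\rangle$, the hats are independent with means at most $Ch^2\langle u,x\rangle^2$. Since $kh\le C_1$, this gives $\|f\|_\mu^2\le C(kh^3+k^2h^4)\le Ckh^3$. Altogether,
$$\frac{\|f\|_m^2}{\|f\|_\mu^2}\ge\frac{c\,kd}{mh}\ge\frac{c\,nd^2}{m\sqrt\tau}.$$
This is at least $2$ if the constant in the hypothesis on $m$ is small enough. ∎
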